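# Energy-Efficient Regular Delivery on One Channel: Penalty Exponents and When the Schedule Must Oscillate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors in a cyber-physical system have to deliver packets regularly while spending little energy. We study the model of Guo, Singh, Kumar and Niu with $N$ sensors from finitely many classes, one unreliable channel, and inter-delivery thresholds proportional to $N$. Each class has an energy budget above the minimum it needs, and the budgets leave the channel unsaturated. The inter-delivery penalty can then be made exponentially small in $N$. We ask for the best exponent, and whether it can be attained by a *steady* policy, one under which the age distribution settles. For a common threshold we determine the optimal exponent, and a steady policy attains it. For general thresholds, with budgets near the minimum and a unique bottleneck set of classes, a steady policy attains the optimal exponent if and only if the bottleneck classes share a success probability or share a threshold. Otherwise a periodically modulated schedule is exponentially better than every steady policy. Finally, for identical sensors we compute the performance of the Whittle Index policy exactly, and show that its exponent is strictly suboptimal at every budget considered.

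## I. Introduction

A controller that depends on wireless sensors suffers when the gap between two reports of a sensor is too long. Transmitting early leaves time for retransmissions, but it drains the battery. Guo, Singh, Kumar and Niu [1] modeled this conflict as a restless bandit and derived its Whittle index. They showed that the index policy is asymptotically optimal when the number of channels is proportional to the number $N$ of clients, assuming that the fluid age distribution converges to a fixed point.

We consider instead a growing population on a single channel. The thresholds must then grow like $N$, and a missed threshold can be made a rare event. How rare can it be for a given amount of energy? And is convergence to a fixed point still desirable?

Several earlier works treat related rare events. The high-reliability limit of a risk-sensitive version of the model is studied in [2]. For a fixed population without energy constraints, serving the oldest client gives the best tail exponent of the maximum age [3]. The closest scaling to ours is that of [4], [5], which bound peak-age violation probabilities of particular policies for periodic sources, with thresholds proportional to the population. Outage exponents are traded against throughput in [6], and energy and violation constraints are combined in [7]. Large deviations also underlie the scheduling rules of [8] and the safety stocks of [9]. In those two works the demand is exogenous. Here each delivery sets the next deadline, so the scheduler shapes its own future demand. To our knowledge, the optimal exponent over all policies under an energy budget has not been determined in this regime.

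We first reduce the analysis of a family of token policies to a deterministic inequality. Combined with a converse over all history-dependent policies, this gives the optimal exponent for a common threshold and arbitrary success probabilities (Theorem 4).

Our main result concerns unequal thresholds (Theorem 5 and Corollary 6). Suppose the budget is near its minimum and a unique set of classes is the bottleneck. If these classes differ only in reliability, or only in threshold, uniform pacing has the optimal exponent. If they differ in both, an oscillating schedule beats every steady policy by an exponential factor. In some two-class systems this remains true when only the total energy is constrained (Corollary 7).

For identical clients we then solve the Whittle Index policy exactly (Theorem 8). No tuning of its energy weight attains the optimal exponent. This does not contradict [1], whose scaling is different.

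Token buckets, earliest-deadline-first service, busy-period bounds and exponential tilting are standard tools. The main new steps are the converse in Lemma 3 and the modulation in Theorem 5. We do not determine the value of the optimal exponent in the oscillating case.

## II. System Model

Time is slotted, and an access point schedules at most one of $N$ clients in each slot. Class $k\in\{1,\dots,K\}$ has $N_k=\gamma_kN$ clients. A scheduled client of class $k$ spends energy $E_k$ and delivers a packet with probability $p_k\in(0,1)$, independently of the past. The outcome is observed. Put $q_k=1-p_k$.

The inter-delivery threshold of class $k$ is $\tau_k=\lceil T_kN\rceil$. The positive parameters $\gamma_k,p_k,T_k$ are fixed, and $N\to\infty$ through values for which all $N_k$ are integers.

The age $X_n(t)$ starts at $0$. It equals $0$ if client $n$ delivered in slot $t-1$, and otherwise grows by one. A client of class $k$ is *late* at time $t$ if $X_n(t)\ge\tau_k$. The penalty of a history-dependent, possibly randomized, policy $\pi$ is

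$$V(\pi)=\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathrm E\big[\text{number of late clients at time }t\big].$$

By [1, Sec. III], this is the long-run form of charging $(D-\tau_k)^+$ for an inter-delivery time $D$.

A policy *meets the budget* $\mathbf u$ if, for each $k$, the limit superior of the expected fraction of slots given to class $k$ is at most $u_k$. Class $k$ then spends at most $E_ku_k$ per slot. We assume that

$$u_k>u_k^{\min}:=\frac{\gamma_k}{p_kT_k}\quad\text{for all }k,\qquad \sum_k u_k<1. \tag{1}$$

Define the delivery rate $r_k=p_ku_k$ and the *slack* $s_k=T_k-\gamma_k/r_k>0$.

Let $A_k(t)$ count the class-$k$ deliveries before slot $t$, and let $M_k(t,a)$ count the class-$k$ clients with $X_n(t)\ge a$. For integers $0\le a\le t$ we have $M_k(t,a)\ge N_k-A_k(t)+A_k(t-a)$. Summing over $t$ shows that a policy meeting the budget satisfies

$$\liminf_{H\to\infty}\frac1H\sum_{t<H}\mathrm E\,M_k(t,a)\ge N_k-r_ka. \tag{2}$$

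With $a=\tau_k$, this shows that a budget below $u_k^{\min}$ would force a penalty of order $N$.

A sequence of policies $(\pi_N)$ *attains the exponent* $\phi$ if $V(\pi_N)\le e^{-N\phi+o(N)}$. The *optimal exponent* $\Phi^\star$ is the supremum of the exponents attained within the budget.

The sequence is *steady* if, for every $k$ and $a>0$, there is a number $z_k(a)$ with

$$\lim_{N\to\infty}\ \limsup_{H\to\infty}\frac1H\sum_{t<H}\mathrm E\left|\frac{M_k(t,aN)}N-z_k(a)\right|=0 .$$

Thus the scaled age distribution concentrates at a single profile, which may be arbitrary. This is the counterpart in our scaling of the global attractor property assumed in [1].

## III. Reduction to a Deterministic Problem

Throughout, $S$ is a nonempty set of classes, and $C$ denotes constants that do not depend on $N$.

The number of attempts needed for one class-$k$ delivery is geometric, with cumulant generating function

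$$\Lambda_k(\lambda)=\log\frac{p_ke^\lambda}{1-q_ke^\lambda},\qquad \lambda<\kappa_k:=\log\frac1{q_k}.$$

Put $\kappa_S=\min_{k\in S}\kappa_k$. The function $\sum_{k\in S}r_k\Lambda_k(\lambda)-\lambda$ is strictly convex. It vanishes at $0$, has negative slope there by (1), and tends to infinity at $\kappa_S$. So it has a unique zero $\lambda_S\in(0,\kappa_S)$, and its slope $b_S$ at this zero is positive. Define

$$\Phi_S=\sum_{k\in S}r_ks_k\Lambda_k(\lambda_S),\qquad h_S=\frac1{b_S}\sum_{k\in S}r_ks_k\Lambda_k'(\lambda_S).$$

Then

$$\lambda_Sh-\sum_{k\in S}r_k(h-s_k)\Lambda_k(\lambda_S)=\Phi_S\quad\text{for all }h, \tag{3}$$

$$\sum_{k\in S}r_k(h_S-s_k)\Lambda_k'(\lambda_S)=h_S. \tag{4}$$

Informally, $Nh_S$ is the length of the most likely spell of bad luck that uses up the slack of the classes in $S$, and $e^{-N\Phi_S}$ is its probability. We call $S$ a *bottleneck* if it minimizes $\Phi_S$. We call $S$ *short* if $h_S<\min_{k\in S}T_k$.

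Realize the channel by one i.i.d. sequence of outcomes for each class, read in the order of that class's attempts. At any stopping time, the numbers of attempts needed for the subsequent deliveries are independent geometric variables, independent of the past.

**Lemma 1.** Fix $S$ and $\lambda\in[0,\kappa_S)$, and consider any policy and stopping time $t$. Let the integers $h\ge0$ and $M_k\ge0$, $k\in S$, be determined at time $t$, with the $M_k$ not all zero. Suppose that at least $M_k$ clients of each class $k\in S$ satisfy $X_n(t)+h\ge\tau_k$. Put $\mu=\sum_{k\in S}M_k\Lambda_k'(\lambda)$. Given the past, some client is late at time $t+h$ with probability at least

$$\exp\Big(-\lambda h+\sum_{k\in S}M_k\Lambda_k(\lambda)-C\sqrt N-C|h-\mu|\Big).$$

*Proof.* Let $\Sigma$ be the total number of attempts needed for the next $M_k$ deliveries of each class $k\in S$. If $\Sigma>h$, one of the given clients is late at $t+h$.

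Tilt the law of $\Sigma$ by $e^{\lambda\Sigma}$. The tilted mean is $\mu$ and the tilted variance is $O(N)$. By Chebyshev's inequality, $|\Sigma-\mu|<C_1\sqrt N$ with tilted probability at least $1/2$, for a suitable constant $C_1$. Hence

$$\mathrm P(\Sigma>\mu-C_1\sqrt N)\ge\tfrac12\exp\Big(-\lambda(\mu+C_1\sqrt N)+\sum_{k\in S}M_k\Lambda_k(\lambda)\Big).$$

Also, $\mathrm P(\Sigma>x+j)\ge(\min_kq_k)^j\,\mathrm P(\Sigma>x)$ for real $x$ and integers $j\ge0$. Indeed, this holds for one geometric summand, and we may condition on the others. Taking $j=\lceil|h-\mu|+C_1\sqrt N\rceil$ completes the proof. ∎

A *pace* is a vector of nondecreasing Lipschitz functions $R_k:\mathbb R\to\mathbb R$ such that $R_k(0)=0$ and $R_k(t)-r_kt$ is bounded. Write $R_k^N(t)=\lfloor NR_k(t/N)\rfloor$.

*Token Policy:* Class $k$ is eligible in slot $t$ if $A_k(t)<R_k^N(t)$. Among the clients of eligible classes, schedule one with the least $\tau_k-X_n(t)$. If no class is eligible, stay idle.

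Since $A_k(t)\le R_k^N(t)$, every token policy meets the budget. The *uniform* token policy has $R_k(t)=r_kt$. For any pace, define

$$F_S(t,h,\lambda)=\lambda h-\sum_{k\in S}\big[\gamma_k+R_k(t+h-T_k)-R_k(t)\big]\Lambda_k(\lambda).$$

**Lemma 2.** Suppose that for each $S$ there is a compact set $\mathcal C_S\subset[0,\kappa_S)$ with

$$\max_{\lambda\in\mathcal C_S}F_S(t,h,\lambda)\ge\phi\quad\text{for all }t\text{ and all }h\ge0. \tag{5}$$

Then the token policy has $V\le CN^2e^{-N\phi}$. If all $T_k$ equal $T$, it suffices to have (5) for $0\le h\le T$.

*Proof.* Fix a time $d\ge\max_k\tau_k$. Call a class-$k$ client *due* at time $t\le d$ if it has no delivery in the slots $[d-\tau_k,t)$. This is equivalent to $t+\tau_k-X_n(t)\le d$, so eligible due clients have priority over all clients that are not due.

From slot $d-\tau_k$ on, each class-$k$ delivery removes a due client, as long as one remains. Therefore class $k$ has a due client only while

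$$A_k<A_k(d-\tau_k)+N_k\le R_k^N(d-\tau_k)+N_k. \tag{6}$$

Suppose some client is late at $d$. Let $t\in[0,d]$ be the least time such that a due client is scheduled in every slot of $[t,d)$. Let $S$ be the nonempty set of classes that have a due client at time $t$.

If $t>0$, these classes had due clients at $t-1$, and none was scheduled. So they were ineligible, and $A_k(t)\ge R_k^N(t-1)$ for $k\in S$. This inequality is trivial if $t=0$. By (6), the integers

$$J_k=N_k+R_k^N(d-\tau_k)-R_k^N(t-1),\qquad k\in S,$$

are positive, and every slot of $[t,d)$ is spent on one of the next $J_k$ deliveries of some class $k\in S$. These deliveries therefore need at least $d-t$ attempts in total.

For fixed $(S,t)$ the $J_k$ are deterministic. By the Chernoff bound, the last event has probability at most

$$\exp\Big(-\lambda(d-t)+\sum_{k\in S}J_k\Lambda_k(\lambda)\Big)\le C\exp\Big(-NF_S\big(\tfrac tN,\tfrac{d-t}N,\lambda\big)\Big).$$

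At $\lambda=\lambda_S/2$ we have $F_S\ge c_1h-C$ for some $c_1>0$. Hence the terms with $d-t>C_2N$ sum to $O(e^{-N\phi})$ if $C_2$ is large. Each of the remaining $O(N)$ terms is $O(e^{-N\phi})$ by (5). At most $N$ clients are late, which gives the bound.

For a common threshold $\tau$, if $t<d-\tau$ we replace $t$ by $d-\tau$ and let $S$ contain all classes. Then $J_k\ge N_k$, so the same event occurs. Thus only $h\le T+1/N$ is needed, and the excess $1/N$ changes $NF_S$ by $O(1)$. ∎

## IV. Optimal Exponents and the Need for Oscillation

### A. Lower Bounds on the Penalty

Inequality (2) controls each class only on average. A policy could arrange that different classes are close to their deadlines at different times. The next lemma gives three situations in which this cannot help.

**Lemma 3.** Let $S$ be short, and let $(\pi_N)$ meet the budget. Then $V(\pi_N)\ge e^{-N\Phi_S-o(N)}$ in each of the following cases:

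1. The classes in $S$ have a common success probability.
2. The classes in $S$ have a common threshold.
3. The sequence $(\pi_N)$ is steady.

*Proof.* Put $\lambda=\lambda_S$. All sums over classes run over $S$, and $\Lambda_k,\Lambda_k'$ are evaluated at $\lambda$.

For 1), write $\Lambda'$ for the common value of $\Lambda_k'$, and let $h=\lfloor Nh_S\rfloor$. By (2) and (4), the time average of $\mathrm E\sum_kM_k(t,\tau_k-h)$ is at least $m+1$, for an integer $m=Nh_S/\Lambda'+O(1)$. The sum never exceeds $N$. So it is at least $m$ for an expected long-run fraction at least $1/N$ of the times. At those times, apply Lemma 1 to $m$ of these clients. Here $|h-\mu|=O(1)$, and (3) gives $V\ge N^{-1}e^{-N\Phi_S-C\sqrt N}$.

For 2), let $\tau=\lceil TN\rceil$ be the common threshold. We cut time into windows at stopping times $0=t_0<t_1<\cdots$. For $t\ge t_j$, let $M_k$ count the class-$k$ clients with no delivery in $[t_j,t)$, and put

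$$h=t_j+\tau-t,\qquad \mu=\sum_kM_k\Lambda_k',\qquad \bar\mu=\max_k\Lambda_k'.$$

At $t=t_j$ we have $\mu-h=Nb_S(T-h_S)+O(1)$, which exceeds $\bar\mu$ for large $N$. In one slot, $\mu-h$ falls by less than $\bar\mu$. Let $t_{j+1}$ be the first time at which $\mu-h\le\bar\mu$ or $h=0$. At that time $\mu>h\ge0$, so some $M_k$ is positive.

Using the values at $t_{j+1}$, set

$$f_j=\lambda h-\sum_kM_k\Lambda_k,\qquad f=\lambda\tau-\sum_kN_k\Lambda_k=N\Phi_S+O(1).$$

Call window $j$ *exposed* if $f_j\le f+1$. After an exposed window, some client is late at $t_j+\tau$ with conditional probability at least $e^{-N\Phi_S-C\sqrt N}$. If $h=0$ lateness is certain. Otherwise $|h-\mu|\le\bar\mu$, and Lemma 1 applies.

It remains to count the exposed windows. We have

$$-\lambda\tau\le f_j-f\le-\lambda(t_{j+1}-t_j)+\sum_k\Lambda_k\big[A_k(t_{j+1})-A_k(t_j)\big].$$

Suppose $J$ windows are completed by time $H$, of which $J'$ are exposed. Then $J\ge H/\tau-1$. Summing over these windows gives

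$$J-(1+\lambda\tau)J'\le\sum_{j<J}(f_j-f)\le-\lambda(H-\tau)+\sum_k\Lambda_kA_k(H).$$

Since $\sum_kr_k\Lambda_k=\lambda$, the right side has expectation at most $o(H)$. Hence

$$\mathrm EJ'\ge\frac{H}{\tau(1+\lambda\tau)}-o(H).$$

The times $t_j+\tau$ are distinct, so $V\ge C^{-1}N^{-2}e^{-N\Phi_S-C\sqrt N}$.

For 3), we use the budget only through the following consequence of (2):

$$z_k(a)\ge\gamma_k-r_ka\quad\text{for all }a>0. \tag{7}$$

The function $\sum_kr_k(h-s_k)^+\Lambda_k'-h$ is negative for small $h>0$, and nonnegative at $h_S$ by (4). Let $\hat h\in(0,h_S]$ be a zero, and put $m_k=r_k(\hat h-s_k)^+$. Since $S$ is short, (7) gives $z_k(T_k-\hat h)\ge m_k$.

Fix $\delta\in(0,1)$ and let $N$ be large. By steadiness, for an expected long-run fraction at least $1/2$ of the times, every class $k\in S$ has at least $\lfloor(1-\delta)m_kN\rfloor$ clients of age at least $(T_k-\hat h)N$. Lemma 1 with $h=\lceil\hat hN\rceil+1$ gives

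$$\limsup_{N\to\infty}-\frac1N\log V\le\lambda\hat h-\sum_km_k\Lambda_k+C\delta\le\Phi_S+C\delta,$$

where the last step uses (3). Let $\delta\to0$. ∎

### B. A Common Threshold

**Theorem 4.** Suppose $T_k=T$ for all $k$. For every budget satisfying (1),

$$\Phi^\star=\min_S\ \max_{\lambda_S\le\lambda<\kappa_S}\Big\{\lambda T-\sum_{k\in S}\gamma_k\Lambda_k(\lambda)\Big\},$$

and the uniform token policy attains $\Phi^\star$.

*Proof.* Let $\Psi_S(\lambda)$ be the expression in braces. For the uniform pace, $h\le T$ and $\lambda\ge\lambda_S$,

$$F_S(t,h,\lambda)=\Psi_S(\lambda)+(T-h)\Big(\sum_{k\in S}r_k\Lambda_k(\lambda)-\lambda\Big)\ge\Psi_S(\lambda).$$

So the stated exponent is attained, by Lemma 2.

For the converse, fix $S$ and let $\lambda$ be the maximizer. If $\Psi_S'(\lambda)=0$, apply Lemma 1 at every time, with $M_k=N_k$ and $h=\lceil TN\rceil$. Then $|h-\mu|\le1$, and $V\ge e^{-N\Psi_S(\lambda)-C\sqrt N}$.

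Otherwise $\lambda=\lambda_S$ and $0>\Psi_S'(\lambda_S)=b_S(h_S-T)$. Thus $S$ is short, and $\Psi_S(\lambda_S)=\Phi_S$ by (3). Case 2) of Lemma 3 applies. ∎

### C. Unequal Thresholds

**Theorem 5.** Let $S$ be a short bottleneck. Then the following hold:

1. The uniform token policy is steady and attains $\Phi_S$. No steady sequence meeting the budget attains a larger exponent.
2. If the classes in $S$ share a success probability or share a threshold, then $\Phi^\star=\Phi_S$.
3. Suppose that $S$ is the only bottleneck, and that it contains classes $i,j$ with $p_i\ne p_j$, $T_i\ne T_j$ and
$$\frac{T_i-h_S}{T_j-T_i}\notin\mathbb Z. \tag{8}$$
Then a token policy with periodic $R_k(t)-r_kt$ attains an exponent strictly larger than $\Phi_S$.

*Proof.* For the uniform pace, (3) gives $F_{S'}(t,h,\lambda_{S'})=\Phi_{S'}\ge\Phi_S$ for every $S'$. So $\Phi_S$ is attained, by Lemma 2.

To see that this policy is steady, regard each token as a job whose size is the number of attempts its delivery takes. The jobs form a work-conserving queue with deterministic arrivals and load $\sum_ku_k<1$. Its workload process does not depend on $N$. A Chernoff bound over the start of the busy period shows that the workload has bounded mean. Hence $\mathrm E|A_k(t)-r_kt|=O(1)$, uniformly in $t$ and $N$. The oldest client in a class is served first, so

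$$M_k(t,a)=\big(N_k-A_k(t)+A_k(t-a)\big)^+$$

for integers $a\le t$. The policy is therefore steady, with $z_k(a)=(\gamma_k-r_ka)^+$. The rest of 1), and 2), follow from Lemma 3.

For 3), label the two classes $1$ and $2$. Unless an argument is shown, $\Lambda_k$ and its derivatives are evaluated at $\lambda_S$. Put

$$a_k=T_k-h_S,\qquad b=b_S,\qquad v=\sum_{k\in S}r_k(h_S-s_k)\Lambda_k'',\qquad \ell=\frac{\Lambda_1'}{\Lambda_1}-\frac{\Lambda_2'}{\Lambda_2}.$$

Logarithmic differentiation of the identity $1-e^{-\Lambda_k(\lambda)}=(1-e^{-\lambda})/p_k$ gives

$$\frac{\Lambda_k'}{\Lambda_k}=\frac{e^{\Lambda_k}-1}{\Lambda_k\,(e^{\lambda_S}-1)}.$$

The right side increases strictly with $\Lambda_k$, and $\Lambda_k$ decreases strictly with $p_k$. Thus $\ell$ is nonzero and has the sign of $p_2-p_1$.

*Step 1: the frequency.* Define

$$g(\omega)=\frac\omega2\Big(\cot\frac{\omega a_2}2-\cot\frac{\omega a_1}2\Big)=\frac{\omega\,\sin(\omega(a_1-a_2)/2)}{2\sin(\omega a_1/2)\sin(\omega a_2/2)}.$$

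At $\omega_0=2\pi/|T_2-T_1|$ the numerator has a simple zero, and the denominator is nonzero by (8). So near $\omega_0$ the function $g$ takes arbitrarily small values of both signs. Fix $\omega$ near $\omega_0$ such that $\sin(\omega a_1)\ne0$ and, with $g=g(\omega)$,

$$D:=\frac{g\ell}b-\frac{vg^2}{2b^2}>0.$$

*Step 2: the pace.* The function

$$\psi_{\omega,a}(t)=\frac{\sin(\omega(t+a/2))}{2\sin(\omega a/2)}$$

satisfies

$$\psi_{\omega,a}(t)-\psi_{\omega,a}(t-a)=\cos\omega t,\qquad \psi_{\omega,a}'(t-a)=\frac\omega2\Big(\cot\frac{\omega a}2\cos\omega t+\sin\omega t\Big). \tag{9}$$

For small $\epsilon>0$, let

$$R_1(t)=r_1t+\frac{\epsilon\,\psi_{\omega,a_1}(t)-\frac12D\epsilon^2\,\psi_{2\omega,a_1}(t)}{\Lambda_1},\qquad R_2(t)=r_2t-\frac{\epsilon\,\psi_{\omega,a_2}(t)}{\Lambda_2},$$

shifted by constants so that they vanish at $0$. All other classes keep the uniform pace. For small $\epsilon$ these functions are increasing. The modulation changes each $F_{S'}$ by $O(\epsilon)$, uniformly in $t$, in $h$, and in $\lambda$ on compact sets.

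*Step 3: the set $S$, with $h$ near $h_S$.* Write $h=h_S+x$ and $\lambda=\lambda_S+y$, and expand $F_S$ in $(x,y,\epsilon)$. The terms linear in $x$ and $y$ vanish by (3) and (4). The terms linear in $\epsilon$ cancel between the two classes by (9). Uniformly in $t$,

$$F_S=\Phi_S+Q+O(|x|^3+|y|^3+\epsilon^3),$$

where

$$Q=-bxy-\tfrac12vy^2+\epsilon(gx+\ell y)\cos\omega t-\tfrac12D\epsilon^2\cos2\omega t.$$

The stationary point of $Q$ in $(x,y)$ is

$$y_0=\frac{\epsilon g\cos\omega t}b,\qquad x_0=\frac{\epsilon\ell\cos\omega t-vy_0}b.$$

Both coordinates are $O(\epsilon)$. The value of $Q$ there is $D\epsilon^2(\cos^2\omega t-\frac12\cos2\omega t)=D\epsilon^2/2$, for every $t$. Hence

$$Q=\tfrac12D\epsilon^2-b(x-x_0)(y-y_0)-\tfrac12v(y-y_0)^2.$$

Fix $\delta>0$ with $\delta|v|\le b$, and choose $y=y_0-\delta(x-x_0)$. Then

$$F_S\ge\Phi_S+\tfrac12D\epsilon^2+\tfrac12b\delta(x-x_0)^2-C\big(|x-x_0|^3+\epsilon^3\big).$$

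So there is a fixed $\rho>0$ such that $F_S\ge\Phi_S+D\epsilon^2/4$ for all $t$, all $|x|\le\rho$ and all small $\epsilon$.

*Step 4: the remaining cases.* Let $|x|\ge\rho$, and choose $y=-y_1\operatorname{sgn}x$ with $y_1>0$ small and fixed. At $\epsilon=0$, the function $F_S$ is affine in $h$ with slope $\lambda-\sum_{k\in S}r_k\Lambda_k(\lambda)$. For our choice of $y$, this slope has the sign of $x$. So $F_S$ is at least its value at $|x|=\rho$, which is

$$\Phi_S+b\rho y_1-O(y_1^2)>\Phi_S.$$

This fixed margin survives the $O(\epsilon)$ change. Finally, for $S'\ne S$ choose $\lambda=\lambda_{S'}$. Then $F_{S'}\ge\Phi_{S'}-O(\epsilon)$, and $\Phi_{S'}>\Phi_S$.

Thus (5) holds with $\phi=\Phi_S+D\epsilon^2/4$ when $\epsilon$ is small. Lemma 2 completes the proof. ∎

The gain comes from the product $g\ell$ in $D$. The factor $\ell$ vanishes for equal success probabilities, and $g$ vanishes for equal thresholds. These are exactly cases 1) and 2) of Lemma 3. Near the minimal budget we obtain a dichotomy.

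**Corollary 6.** Suppose $\sum_ku_k^{\min}<1$. Let the budget satisfy (1), be sufficiently close to $\mathbf u^{\min}$, and have a unique bottleneck $S$. Then a steady sequence attains $\Phi^\star$ within the budget if and only if the classes in $S$ share a success probability or share a threshold.

*Proof.* As $\mathbf u\to\mathbf u^{\min}$, all slacks tend to $0$. For every set $S'$, the root $\lambda_{S'}$ converges in $(0,\kappa_{S'})$ and $b_{S'}$ has a positive limit. So $h_{S'}$ tends to $0$ through positive values. Eventually every set is short, and (8) holds whenever $T_i\ne T_j$.

Suppose neither parameter is constant on $S$. Take $i,j\in S$ with $p_i\ne p_j$. If $T_i=T_j$, any class in $S$ with another threshold differs from $i$ or from $j$ in both parameters. So a pair differing in both always exists, and Theorem 5 gives the claim. ∎

The bottleneck is unique for almost every budget, because the $\Phi_S$ are analytic in $\mathbf u$ and have distinct gradients at $\mathbf u^{\min}$. If all slacks equal $s$, then $\Phi_S=s\lambda_S$, which decreases strictly as $S$ grows. The set of all classes is then the unique bottleneck. So in every system with $\sum_ku_k^{\min}<1$ that is heterogeneous in both parameters, oscillation is needed on a nonempty open set of budgets.

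The cost in [1] involves only the total energy. The freedom to move energy between classes does not remove the phenomenon.

**Corollary 7.** Let $K=2$, $p_1<p_2$, $T_1<T_2$ and $u_1^{\min}+u_2^{\min}<1$. There are energies $E_1,E_2>0$ and a level $\bar e$ with the following property. A periodically modulated token policy spends at most $\bar e$ per slot, and attains a larger exponent than every steady sequence that spends at most $\bar e$ per slot in total.

*Proof.* Use the coordinates $w_k=r_kT_k-\gamma_k$, and put $S=\{1,2\}$. The function $\Phi(\mathbf w):=\Phi_S=\sum_kw_k\Lambda_k(\lambda_S)$ is smooth near $\mathbf w=0$, and $\partial\lambda_S/\partial w_k=-\Lambda_k/(b_ST_k)$. At $\mathbf w=0$, the gradient of $\Phi$ is $(\Lambda_1,\Lambda_2)$. Its second derivative there, along the orthogonal direction $(1/\Lambda_1,-1/\Lambda_2)$, is

$$-\frac{2\ell}{b_S}\Big(\frac1{T_1}-\frac1{T_2}\Big)<0,$$

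with $\ell>0$ as in the proof of Theorem 5.

Let $\mathbf w^\circ$ be a budget with equal, small slacks. Set $E_k=p_kT_k\,\partial_k\Phi(\mathbf w^\circ)$, and let $\bar e$ be the total energy of this budget. The allocations with $\mathbf w\ge0$ and energy at most $\bar e$ form the triangle

$$\Delta=\{\mathbf w\ge0:\ \nabla\Phi(\mathbf w^\circ)\cdot(\mathbf w-\mathbf w^\circ)\le0\},$$

which shrinks to $0$ with the slack. By continuity, $\Phi$ increases in each coordinate on $\Delta$, and is concave along the side through $\mathbf w^\circ$. Its derivative along that side vanishes at $\mathbf w^\circ$. Hence $\Phi\le\Phi(\mathbf w^\circ)$ on $\Delta$. By Theorem 5, a modulated token policy with budget $\mathbf w^\circ$ attains more than $\Phi(\mathbf w^\circ)$.

Now take a steady sequence with total energy at most $\bar e$. For each $N$, choose horizons along which the expected delivery rates converge. Let $\mathbf r$ be a limit point of these rates as $N\to\infty$. Its energy is at most $\bar e$, and the derivation of (2) along these horizons gives (7) for $\mathbf r$.

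If some $w_k<0$, then $z_k(T_k)>0$ and the penalty is of order $N$. Otherwise $\mathbf w\in\Delta$. Inequality (7) also holds for slightly larger rates, for which the slacks are positive and $S$ is short. The proof of case 3) of Lemma 3 and continuity then bound the exponent by $\Phi(\mathbf w)\le\Phi(\mathbf w^\circ)$. ∎

## V. The Large Client Population Performance of the Index Policy

Let $K=1$ and $pT>1$, and drop the class index. Put $c=1/(pu)$, so that (1) reads $1/p<c<T$. Define

$$I(x)=\sup_{\lambda<\kappa}\{\lambda x-\Lambda(\lambda)\},\qquad \hat\lambda=\log\frac{T-1}{qT},\qquad u_c=\frac{\hat\lambda}{p\Lambda(\hat\lambda)}.$$

The supremum in $I(T)$ is attained at $\hat\lambda$. We have $1/(pT)<u_c<1$, because $\hat\lambda/p<\Lambda(\hat\lambda)<\hat\lambda T$. Let $\lambda_1$ be the positive root of $\Lambda(\lambda)=c\lambda$. Then $\lambda_1\le\hat\lambda$ exactly when $u\ge u_c$, and Theorem 4 gives

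$$\Phi^\star=\begin{cases}\lambda_1(T-c),&u<u_c,\\ I(T),&u\ge u_c.\end{cases} \tag{10}$$

The bound $I(T)$ was proved without using the budget. Thus energy beyond the critical level $u_c$ does not improve the exponent.

The Whittle index derived in [1] is

$$W(i)=p(i+1)q^{\tau-i-1}-\eta E\quad\text{for ages }i<\tau,$$

and it equals $W(\tau-1)$ at larger ages. Here $\eta\ge0$ is the weight on energy. The Whittle Index policy schedules a client of largest index if that index is positive. It never transmits if $\eta E\ge p\tau$. Otherwise, let $\theta$ be the least age with a positive index. Every $\theta\in\{0,\dots,\tau-1\}$ arises from some $\eta$. Let $B_m$ denote a binomial $(m,p)$ variable.

**Theorem 8.** For identical clients on one channel, the following hold:

1. For every $N$ and every $\eta$ with $\eta E<p\tau$, the penalty of the Whittle Index policy and the fraction of slots it uses are
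$$V^W=\frac{\mathrm E(N-B_\tau)^+}{\mathrm P(B_{\theta+1}\le N)},\qquad u^W=\frac{\mathrm P(B_\theta<N)}{\mathrm P(B_{\theta+1}\le N)}.$$
2. Let $1/(pT)<u<1$, and allow $\eta$ to depend on $N$. The supremum of the exponents attained by Whittle Index policies within the budget is $I(T)-I(c)$. This is strictly less than $\Phi^\star$.
3. Fix $\eta>0$, and let the cost be the penalty plus $\eta$ times the energy per slot, as in [1]. The optimal cost is $\eta E/(pT)+O(N^{-1}\log N)$. The cost of the Whittle Index policy is $\eta E/(pT)+\Theta(N^{-\beta})$, where $\beta=\hat\lambda/\kappa\in(0,1)$.

*Proof.* For 1), cap all ages at $\tau$. The index increases strictly up to age $\tau-1$, and ages $\tau-1$ and $\tau$ have the same transitions. So tie-breaking does not affect the law of the multiset of capped ages, and we may assume that the oldest client is served.

The number of clients of age at least $a$ is then $(N-\text{deliveries in the last }a\text{ slots})^+$. Hence, from slot $\theta$ on, the sequence of delivery indicators obeys the following rule. If the last $\theta$ letters contain fewer than $N$ ones, the next letter is Bernoulli$(p)$. Otherwise it is $0$.

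Take $\theta+1$ independent Bernoulli$(p)$ letters, conditioned to contain at most $N$ ones. Given the first $\theta$ letters, the last one obeys this rule. The first $\theta$ letters also have the same law as the last $\theta$. This law is therefore stationary. It is the only stationary law, since the all-zero word is reachable from every word.

In stationarity, a word of length at least $\theta$ with fewer than $N$ ones thus has its Bernoulli probability divided by $\mathrm P(B_{\theta+1}\le N)$. Words of length $\tau$ give $V^W$, and words of length $\theta$ give $u^W$. The delivery rate is $pu^W$, so we also have

$$u^W=\frac{\mathrm E[B_{\theta+1}\mid B_{\theta+1}\le N]}{p(\theta+1)}. \tag{11}$$

For 2), note that $u^W=1$ if $\theta<N$. So pass to a subsequence with $\theta/N\to c'\in[1,T]$. By Cramér's theorem, the conditional law of $B_{\theta+1}/N$ in (11) concentrates at $\min\{1,pc'\}$. Hence $u^W\to\min\{1,1/(pc')\}$. The budget therefore forces $c'\ge c$, and it permits every $c'\in(c,T]$ for large $N$.

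The event $B_m<N$ says that a sum of $N$ geometric variables exceeds $m$. By Cramér's theorem and 1),

$$-\frac1N\log V^W\to I(T)-I(c').$$

Since $I$ is continuous and increasing on $[1/p,\infty)$, the supremum is $I(T)-I(c)$.

If $u\ge u_c$, this is below $\Phi^\star=I(T)$, because $I(c)>0$. If $u<u_c$, then $I(c)\ge\hat\lambda c-\Lambda(\hat\lambda)$ gives

$$I(T)-I(c)\le\hat\lambda(T-c)<\lambda_1(T-c)=\Phi^\star.$$

For 3), the formula for $W$ gives $\tau-\theta=\kappa^{-1}\log N+O(1)$. For $\theta<m\le\tau$ and $1\le j\le N$,

$$\frac{\mathrm P(B_m=j-1)}{\mathrm P(B_m=j)}\le\frac{q}{p(T-1)}+o(1),$$

with asymptotic equality at $j=N$. The constant on the right is less than $1$. So the numerator of $V^W$ is of order $\mathrm P(B_\tau=N)$, and its denominator is of order $\mathrm P(B_{\theta+1}=N)$. In the same range of $m$,

$$\frac{\mathrm P(B_m=N)}{\mathrm P(B_{m-1}=N)}=\frac{qm}{m-N}=e^{-\hat\lambda}\Big(1+O\Big(\frac{\log N}N\Big)\Big).$$

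Thus $V^W=\Theta(e^{-\hat\lambda(\tau-\theta)})=\Theta(N^{-\beta})$. The conditional mean in (11) is $N-O(1)$, so $u^W=1/(pT)+O(N^{-1}\log N)$. This gives the cost of the Whittle Index policy.

By (2), a policy using a fraction $u$ of the slots costs at least $(N-pu\tau)^++\eta Eu$. Once $p\tau\ge\eta E$, this is at least $\eta EN/(p\tau)=\eta E/(pT)-O(1/N)$.

Conversely, use the uniform token policy with slack $s=C_3N^{-1}\log N$. Its budget is $1/(pT)+O(N^{-1}\log N)$. The constants in the proof of Lemma 2 stay bounded as $s\to0$, and $\lambda_1$ has a positive limit. So $V\le CN^2e^{-N\lambda_1s}=O(1/N)$ if $C_3$ is large. ∎

The relaxed problem of [1] does not give the right exponent either. There each client may use the threshold $\theta=\lceil cN\rceil$ without contention. By the single-client formula in [1, Sec. IV], this meets the budget and has total penalty $Nq^{\tau-\theta}/(1+p\theta)$, with exponent $\kappa(T-c)$. On the other hand, the maximizer $\lambda$ in Theorem 4 satisfies $\Lambda(\lambda)\ge c\lambda$. Therefore $\Phi^\star\le\lambda(T-c)<\kappa(T-c)$, and the relaxation underestimates the optimal penalty by an exponential factor.

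## VI. Numerical Results

The table evaluates the formulas of Section V for identical clients with $p=0.6$ and $T=4$. Here $u^{\min}\approx0.417$, $u_c\approx0.697$ and $\beta\approx0.686$.

| Budget $u$ | Whittle Index policy, $I(T)-I(c)$ | Optimal exponent (10) | Relaxation, $\kappa(T-c)$ |
|---|---|---|---|
| 0.45 | 0.182 | 0.253 | 0.271 |
| 0.50 | 0.398 | 0.550 | 0.611 |
| 0.60 | 0.686 | 0.906 | 1.120 |
| 0.70 | 0.854 | 1.010 | 1.484 |

At $u=0.70$, the uniform token policy already attains the best exponent available with unlimited energy. The Whittle Index policy approaches that exponent only as $u\to1$.
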